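# Continual Learning with Wide Teachers: Readout Similarity Can Make Transient Forgetting Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that learns a second task with a fresh head may get worse at the first. How much worse can it get? We study this question in the two-teacher model of Lee, Goldt and Saxe, where tasks have a feature similarity $V$ and a readout similarity $\tilde V$. The teachers are error-function networks with $M$ orthonormal features and unit-norm readouts. The student has the same width, has learned the first teacher exactly, and follows population gradient flow on the second.

For wide teachers with spread-out readouts, any $V>0$ and a small enough initial head, forgetting reaches a plateau of height $\tilde V^2f_V$. The function $f_V$ is explicit and diverges like $V^{-6}$, although every hidden unit moves by a vanishing amount.

For readouts with entries of equal magnitude and a head initialised at zero, we control forgetting at all times. Its supremum over time and $V$ grows like $\pi^{-1}\left(\frac{\pi-3}{2}\right)^{1/3}\tilde V^2M^{2/3}$, whereas a network that outputs zero has error $1/6$. At fixed $V>0$ and large width, the overshoot disappears on times of order $M$. The final forgetting is at most $1/3$ and does not depend on $\tilde V$.

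## 1 Introduction

Training a neural network on a new task can destroy its performance on an old one (McCloskey & Cohen, 1989). The damage depends on how the tasks are related, and is often greatest at intermediate similarity (Ramasesh et al., 2020).

Lee et al. (2021) studied this dependence with two teacher networks and a student that has one head for each. They separated the similarity of the teachers' *features* from that of their *readouts*, and they separated *maximum* from *long-time* forgetting. Their simulations showed that both distinctions matter. Their analytical treatment did not extend to readout similarity, which needs wide teachers.

We ask how large the maximum forgetting can be when the teachers are wide, and what readout similarity contributes to it. One might expect the worst case to be complete overwriting, in which the old features are replaced by unrelated ones. That gives twice the chance error. We show that the error can exceed chance by a factor that diverges with the width, and that a large overshoot occurs before any single feature has changed appreciably.

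**Main contributions** (for the matched error-function student defined below)

- For spread-out readouts, we prove that on bounded time intervals the student follows a linear network with a ridge penalty on its head.
- For small initial heads, we solve for the resulting plateau of forgetting as a function of $(V,\tilde V)$. It is unbounded, and it makes intermediate similarity worse than either extreme without any spare hidden units.
- For equal-magnitude readouts and a zero initial head, we determine the long-time forgetting at fixed $V>0$ and large width. We also find the sharp $M^{2/3}$ law for the maximum, with its crossover at $V\asymp M^{-1/9}$.

Inputs are standard Gaussian vectors $\mathbf x\in\mathbb R^D$ with $D\ge2M$. Absorbing the usual factor $D^{-1/2}$ into the weights, a network computes

$$\phi(\mathbf x;W,v)=\sum_{k=1}^M v_k\,g(w_k\cdot\mathbf x),\qquad g(y)=\operatorname{erf}(y/\sqrt2).$$

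The two teachers, labelled $\dagger$ and $\ddagger$, satisfy

$$W^\dagger W^{\dagger\top}=W^\ddagger W^{\ddagger\top}=I,\qquad W^\dagger W^{\ddagger\top}=VI,\qquad |v^\dagger|=|v^\ddagger|=1,\qquad v^\dagger\cdot v^\ddagger=\tilde V,$$

with $V\in[0,1]$. These feature overlaps are those of correlated Gaussian teachers as $D\to\infty$. The error $\epsilon^*$ on task $*$ is half the mean squared difference between that teacher and the student with the corresponding head. The zero function has error $1/6$, which we call *chance*.

At the switch, $t=0$, the student has features $W=W^\dagger$ and first head $v^\dagger$. The first head is then frozen, while $W$ and a new head $h$ are trained on task $\ddagger$. Since the first error starts at zero, *forgetting* is $\mathcal F_t=\epsilon^\dagger(t)$.

### 1.1 Further Related Work

**Teacher-student models of forgetting.** Lee et al. (2022) attribute the peak at intermediate similarity to a choice between re-using a trained unit and activating a spare one. Jarvis et al. (2025) relate it to specialisation, and Marchetta et al. (2026) extend the model to low-rank adaptation. Their forgetting curves come from numerical integration and simulation with few hidden units. Shan et al. (2024) and Graldi et al. (2025) study wide students through a Gibbs formulation and through scaling limits, respectively.

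**Linear models** allow exact results (Asanuma et al., 2021; Evron et al., 2022). The closest is by Hiratani (2024), who solves a single-head model with both kinds of similarity. There, forgetting can be worse than chance but is bounded, and low feature similarity with high readout similarity is benign. In our nonlinear multi-head model, that combination produces the divergence.

**Transient forgetting.** Palit et al. (2026) describe a collapse and recovery of old facts caused by a rank-one shift, which a normalisation layer later withdraws. Luo et al. (2026) distinguish fast suppression from slow representational drift in language models. Our picture is related to both. However, our model has no normalisation, and refitting the head does not in general repair the damage.

**Methods.** Several ingredients are borrowed:

- Overlap equations and their permutation-symmetric reduction go back to Saad & Solla (1995).
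- The nonlinear part of an activation is known to act as a ridge penalty in random-feature regression (Mei & Montanari, 2022).
- Early feature learning is known to be low-rank (Ba et al., 2022).
- Balance identities between layers (Du et al., 2018) were used by Kumar et al. (2022) to study feature distortion.
- Separation of time scales in wide networks is studied by Montanari & Urbani (2025) and Zhou et al. (2026).

To our knowledge, the divergence of forgetting and the laws that govern it are new.

## 2 Continual Learning in the Wide-Teacher Limit

**Training.** Write $v=v^\ddagger$, $S=\arcsin$ and $\hat w=w/\sqrt{1+|w|^2}$. Let $\hat W$ have rows $\hat w_k$, and let $S[\cdot]$ act entrywise. The identity $\langle g(w\cdot\mathbf x)g(w'\cdot\mathbf x)\rangle=\frac2\pi S(\hat w\cdot\hat w')$ (Saad & Solla, 1995) gives

$$\mathcal L:=\pi\epsilon^\ddagger=h^\top S[\hat W\hat W^\top]h-2h^\top S[\hat W\hat W^{\ddagger\top}]v+\frac\pi6 .$$

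We use the gradient flow $(\dot W,\dot h)=-\frac12\nabla\mathcal L$. Up to the unit of time, this is the small learning rate limit of the equations of Lee et al. (2021), with equal rates in both layers. Explicitly,

$$\dot h=S[\hat W\hat W^{\ddagger\top}]v-S[\hat W\hat W^\top]h,\qquad \dot w_k=\frac{(I-\hat w_k\hat w_k^\top)G_k}{\sqrt{1+|w_k|^2}},\tag{1}$$

where

$$G_k=h_k\Big[\sum_m v_mS'(\hat w_k\cdot\hat w^\ddagger_m)\hat w_m^\ddagger-\sum_l h_lS'(\hat w_k\cdot\hat w_l)\hat w_l\Big].$$

**Nonlinear similarity.** The nonlinear part of the kernel is $N(y)=\arcsin y-y$. Set

$$n_V=N(V/2),\qquad n_1=\frac{\pi-3}{6},\qquad \eta_V=\frac{n_V}{n_1}.$$

Thus $\eta_V$ is the correlation between the nonlinear parts of two corresponding teacher units. We have $\eta_1=1$, and $\eta_V\sim V^3/(8(\pi-3))$ as $V\to0$.

### 2.1 Results

#### 2.1.1 A linear network with a penalised head

Define the *effective loss*

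$$\bar{\mathcal L}=\tfrac12|\Delta|^2+n_1|h-\eta_Vv|^2+n_1(1-\eta_V^2),\qquad \Delta=W^\top h-W^{\ddagger\top}v.$$

Let $(\bar W,\bar h)$ follow $-\frac12\nabla\bar{\mathcal L}$ from the student's initial condition, and put

$$\bar{\mathcal F}_t=\frac1{2\pi}\big|(\bar W-W^\dagger)^\top v^\dagger\big|^2.$$

**Theorem 1.** *Let $|h(0)|\le1$ and $\nu=\max(\|v\|_\infty,\|h(0)\|_\infty)$. For each $T$ there is a constant $C_T$, depending only on $T$, such that for $t\le T$,*

$$\|W-\bar W\|_F+|h-\bar h|+|\mathcal L-\bar{\mathcal L}|+|\mathcal F_t-\bar{\mathcal F}_t|+\max_k|w_k-w_k^\dagger|\le C_T\,\nu .$$

The proof is in Appendix A. For uniformly random directions, $\nu=O(\sqrt{\log M/M})$ with high probability, so the effective flow is exact as $M\to\infty$.

#### 2.1.2 Impact of feature and readout similarity

Let $h(0)=\sigma\xi$, where $0\le\sigma\le1$ and $\xi$ is a unit vector orthogonal to both readouts. A random direction is typically within $O(M^{-1/2})$ of such a vector.

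**Theorem 2 (plateau law).** *We have $\bar{\mathcal F}_t=\tilde V^2f(t;V,\sigma)$, where $f$ depends on neither the width nor the readouts.*

1. *For each $V\in(0,1]$ there is $\sigma_0(V)>0$ such that, if $\sigma<\sigma_0(V)$, then $\bar h\to\eta_Vv$, $\bar{\mathcal L}\to n_1(1-\eta_V^2)$ and*
$$f(t;V,\sigma)\longrightarrow f_V:=\frac1{2\pi}\Big(1-\frac{2V}{\eta_V}+\frac1{\eta_V^2}\Big)\qquad(t\to\infty).\tag{2}$$
2. *For $V=0$ we have $f\equiv0$. If $\sigma>0$, the linear part of the new task is still learned: $\bar{\mathcal L}\to n_1$.*

The proof is in Appendix B. The plateau is about 6 times chance at $V=0.7$ and about 67 times chance at $V=0.5$, when $\tilde V=1$. As $V\to0$,

$$f_V\sim\frac{32(\pi-3)^2}{\pi}\,V^{-6}.$$

The mechanism is easiest to see at $\sigma=0$. Then $\bar h=\eta v$, and only the collective mode $z=\bar W^\top v$ moves. It starts at $a_0=W^{\dagger\top}v$. With $b=W^{\ddagger\top}v$, so that $a_0\cdot b=V$, the flow is

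$$\dot z=\tfrac12\eta(b-\eta z),\qquad \dot\eta=\tfrac12z\cdot(b-\eta z)-n_1(\eta-\eta_V).\tag{3}$$

The nonlinear parts of the old features are mostly noise for the new task, so the head settles at the small value $\eta_V$. To fit the linear part with so small a head, the first layer inflates $z$ to $b/\eta_V$. The old head cannot shrink, and it reads the inflated mode with weight $\tilde V$.

The nonlinearity is essential. Without the last term in (3), $|z|^2-\eta^2$ is conserved and forgetting is bounded uniformly in $V$.

**Intermediate similarity.** We have $f_1=0$ and $f_V>0$ for $0<V<1$. Fix $V_0\in(0,1)$ and $\tilde V\ne0$, take $\sigma>0$ small, then $t$ large, then $\nu$ small. Theorems 1 and 2 show that forgetting at $V_0$ exceeds forgetting at both $V=0$ and $V=1$. The student has no spare unit, so this effect is distinct from the one described by Lee et al. (2022).

**Refitting the head** does not in general recover the first task.

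**Corollary 1.** *Let $\sigma=0$ and $V>0$. As $\nu\to0$ and then $t\to\infty$, the smallest error on task $\dagger$ attainable by any head on the current features tends to*

$$\tilde V^2\Big[\frac16-\frac{2\arcsin^2(V/2)}{\pi(1+2n_1\eta_V^2)}\Big].$$

For equal readouts and small $V$, the best head is therefore close to chance, although every unit is arbitrarily close to its old value.

## 3 Maximum and Long-Time Forgetting

The plateau cannot be arbitrarily high at a fixed width, and it does not last for ever. To follow the student further, **we assume throughout this section that both readouts lie in $\{\pm M^{-1/2}\}^M$, that $h(0)=0$, and that $V>0$.**

### 3.1 Order Parameters

Because $g$ is odd, we may flip signs unit by unit so that $v_m=M^{-1/2}$ for all $m$. Choose $M$ orthogonal planes in which the $m$th features of the two teachers have coordinates $a_0=(V,\sqrt{1-V^2})$ and $b=(1,0)$.

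The flow stays in the sum of these planes and commutes with simultaneous permutations of units and planes. Hence, with $\kappa=1/M$,

$$h=\eta v,\qquad\text{component of }w_k\text{ in plane }m=a\,\mathbf 1_{k=m}+\kappa(z-a),$$

for some $\eta\in\mathbb R$ and $a,z\in\mathbb R^2$. Initially $a=z=a_0$ and $\eta=0$. Here $a$ describes the individual units and $z$ is the collective mode. The Euclidean metric becomes $(M-1)|da|^2+|dz|^2+d\eta^2$, so $a$ is slow.

Every unit has squared norm $q=(1-\kappa)|a|^2+\kappa|z|^2$. Put

$$\hat a=\frac a{\sqrt{1+q}},\qquad \hat z=\frac z{\sqrt{1+q}},\qquad r=|\hat z|,\qquad \hat b=\frac b{\sqrt2},\qquad\hat a_0=\frac{a_0}{\sqrt2}.$$

The diagonal and off-diagonal entries of $\hat W\hat W^\top$ are

$$\rho=(1-\kappa)|\hat a|^2+\kappa r^2,\qquad\delta=\kappa(r^2-|\hat a|^2),$$

and those of $\hat W\hat W^{\ddagger\top}$ are

$$u=((1-\kappa)\hat a+\kappa\hat z)\cdot\hat b,\qquad\omega=\kappa(\hat z-\hat a)\cdot\hat b.$$

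Define $u',\omega'$ in the same way, with $\hat a_0$ in place of $\hat b$. Since $(\sum_kv_k^\dagger)^2=M\tilde V^2$, we have exactly

$$\mathcal L=|\eta\hat z-\hat b|^2+\eta^2[N(\rho)+(M-1)N(\delta)]-2\eta[N(u)+(M-1)N(\omega)]+n_1,\tag{4}$$

$$\pi\mathcal F=S(\rho)-2S(u')+\tfrac\pi6+(M\tilde V^2-1)\,[S(\delta)-2S(\omega')].\tag{5}$$

The trajectory does not depend on $\tilde V$. Thus, at every width and time, transfer is independent of readout similarity and forgetting is affine in its square.

### 3.2 Results

#### 3.2.1 The plateau and the recovery

In the next definitions we set $\kappa=0$, so that $\hat a=a/\sqrt{1+|a|^2}$:

$$\eta(a)=\frac{N(\hat a\cdot\hat b)}{N(|\hat a|^2)},\qquad J(a)=\frac{N(\hat a\cdot\hat b)^2}{N(|\hat a|^2)},$$

$$\pi\Phi(a)=\tilde V^2\Big|\frac{\hat b}{\eta(a)}-\hat a_0\Big|^2+(1-\tilde V^2)|\hat a-\hat a_0|^2+N(|\hat a|^2)-2N(\hat a\cdot\hat a_0)+n_1.$$

**Theorem 3.** *Let $M\to\infty$ along a sequence on which $\tilde V$ converges and $V$ converges to a positive limit. Then $\sup_t\mathcal F_t$ stays bounded. Moreover, with the limits in parts 1 and 2 evaluated at the limiting similarities:*

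1. *If $t\to\infty$ and $t/M\to0$, then $\mathcal F_t\to\tilde V^2f_V$.*
2. *For each $\tau>0$, $\mathcal F_{M\tau}\to\Phi(\bar a(\tau))$, where $d\bar a/d\tau=\frac12\nabla J(\bar a)$ and $\bar a(0)=a_0$.*
3. *For all large $M$, the student converges to $(W^\ddagger,v^\ddagger)$, and*
$$\mathcal F_\infty=\frac13-\frac2\pi\arcsin\frac V2 .$$

The proof is in Appendix C. As the units turn towards their new targets, the head regains its full size and the collective mode deflates. The part of the forgetting that depends on readout similarity disappears without any replay of the first task.

#### 3.2.2 The maximum

**Theorem 4.** *Let $M\to\infty$ and $0<V\to0$, at arbitrary relative rates and with arbitrary $\tilde V$. Let $\lambda$ be the positive root of*

$$\eta_V\lambda+\frac{\lambda^6}{4(\pi-3)M^2}=1.\tag{6}$$

*Then*

$$\sup_{t\ge0}\mathcal F_t=(1+o(1))\,\frac{\tilde V^2\lambda^2}{2\pi}+O(1).$$

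The proof is in Appendix D. The exponent comes from a balance of two costs. A larger collective mode permits a smaller head, which suppresses the noise from the old features at a rate $r^{-2}$. However, it also produces a coherent cubic distortion of size $r^4/M^2$. These costs balance at $r\asymp M^{1/3}$.

For $M^{-1/9}\ll V\ll1$, the first term of (6) dominates and the maximum agrees with the plateau law to leading order. For $V\ll M^{-1/9}$, the second term dominates. Theorem 3 bounds forgetting when $V$ stays away from zero, so we obtain the worst case.

**Corollary 2.** *Under the assumptions of this section, as $M\to\infty$,*

$$\sup_{0<V\le1}\ \sup_{t\ge0}\ \mathcal F_t=(1+o(1))\,\frac1\pi\Big(\frac{\pi-3}2\Big)^{1/3}\tilde V^2M^{2/3}+O(1).$$

For equal readouts, this is asymptotically $0.79\,M^{2/3}$ times chance.

## 4 Conclusion

In this model the two similarities have separate roles. Feature similarity fixes the final forgetting and, together with the width, the inflation of one collective mode. Readout similarity fixes how strongly the old head is exposed to that mode. Maximum and long-time forgetting can consequently differ by an unbounded factor.

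The results concern a matched student that has learned the first task exactly, with orthonormal teacher features and no gradient noise. They do not describe the over-parameterised, low-dimensional simulations of Lee et al. (2021). At fixed $M$ and $V$, the lower bounds persist for sufficiently small nonzero heads, by continuous dependence, but we have not quantified how small. Spare units may limit the overshoot by taking over the linear part of the new task, and we leave that case open.

## Appendix A. Derivation of the Effective Model

We prove Theorem 1. All constants depend only on $T$.

**Stability.** For either flow, the integral of the squared speed is at most half the initial loss. Both flows therefore stay in a Frobenius ball of radius $C$ about $(W^\dagger,0)$. On this ball $\|W\|_{\rm op}\le C$, and all normalised overlaps are bounded away from $\pm1$.

Along any unit-speed line in the ball, the first two derivatives of $\hat W$ have bounded Frobenius norm. The same then holds for $\hat W\hat W^\top$, for $\hat W\hat W^{*\top}$, and for their entrywise images under $S$. These images are multiples of $I$ at the centre, so they have bounded operator norm throughout. Hence $\mathcal L$, $\nabla\mathcal L$ and $\mathcal F$ are $C$-Lipschitz on the ball. By Grönwall's inequality, it suffices to evaluate (1) and the two errors along the effective trajectory, with error $O(\nu)$.

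**Individual units.** Drop the bars, and let $X=W-W^\dagger$ have rows $X_k$. Put $c_k=|v_k|+|h_k(0)|$, so that $\sum c_k^2\le4$ and $c_k\le2\nu$. The effective flow satisfies

$$\dot X=-\tfrac12h\Delta^\top,\qquad \dot h_k=-\tfrac12\Delta\cdot(w_k^\dagger+X_k)-n_1(h_k-\eta_Vv_k),$$

$$\Delta\cdot w_k^\dagger=h_k-Vv_k+h\cdot Xw_k^\dagger,\qquad\Delta\cdot w_k^\ddagger=Vh_k-v_k+h\cdot Xw_k^\ddagger.$$

Grönwall's inequality gives

$$|h_k|+|X_k|+|Xw_k^\dagger|+|Xw_k^\ddagger|\le Cc_k.$$

Thus $\Delta\cdot w_l^*=O(c_l)$, and integration gives $X_k\cdot w_l^*=O(c_kc_l)$. Every overlap $w_k\cdot w_l$ or $w_k\cdot w_l^*$ is therefore within $Cc_kc_l$ of its initial value.

**The error terms.** It follows that, in operator norm,

$$\begin{aligned}S[\hat W\hat W^\top]&=\tfrac12WW^\top+n_1I+O(\nu^2),\\ S[\hat W\hat W^{\dagger\top}]&=\tfrac12WW^{\dagger\top}+n_1I+O(\nu^2),\\ S[\hat W\hat W^{\ddagger\top}]&=\tfrac12WW^{\ddagger\top}+n_VI+O(\nu^2).\end{aligned}\tag{7}$$

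Indeed, the diagonal errors are $O(c_k^2)$ and the off-diagonal errors are $O(\nu^2c_kc_l)$. Substituting (7) gives the effective head equation, $\bar{\mathcal L}$ and $\bar{\mathcal F}$, up to $O(\nu^2)$.

In $G_k$, the off-diagonal values of $S'$ are $1+O(\nu^4)$, and the diagonal terms in the bracket are $O(\nu)$. Since $\|\hat W\|_{\rm op}\le C$, the bracket equals $-\Delta/\sqrt2+O(\nu)$. Also $\hat w_k\cdot\Delta=O(\nu)$. The right side of the feature equation in (1) is therefore $-\frac12h_k\Delta+O(\nu|h_k|)$. These errors have Frobenius norm $O(\nu)$. Together with $|X_k|\le C\nu$, this proves the theorem. ∎

## Appendix B. The Plateau

**Lemma 1.** *Start (3) with $\eta\ge0$ and $z\cdot b\ge0$, not both zero. If $V>0$, then $(\eta,z)\to(\eta_V,b/\eta_V)$. If $V=0$, then $|z|\to\infty$ and $\bar{\mathcal L}\to n_1$.*

*Proof.* Write $z_1=z\cdot b$. The equations

$$\dot z_1=\tfrac12\eta-\tfrac12\eta^2z_1,\qquad\dot\eta=\tfrac12z_1+n_V-(\tfrac12|z|^2+n_1)\eta$$

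show that $\eta,z_1>0$ for $t>0$. The decreasing loss bounds $\eta$ and $|\eta z|$. Moreover,

$$\frac d{dt}(|z|^2-\eta^2)=2n_1\eta(\eta-\eta_V).$$

If $V>0$, the right side is negative whenever $|z|$ is large. The trajectory is therefore bounded and approaches the critical set. The only critical point with $\eta,z_1\ge0$ is $(\eta_V,b/\eta_V)$.

If $V=0$, then $|z|^2-\eta^2$ increases. Were it bounded, the trajectory would approach the critical set $\{\eta=z_1=0\}$. This is impossible, since $z_1$ would eventually be positive and increasing. Hence $|z|\to\infty$, $\eta\to0$ and $\int\eta^2dt=\infty$. On the other hand,

$$\int\eta^2|b-\eta z|^2dt=4\int|\dot z|^2dt<\infty.$$

So $\liminf|b-\eta z|=0$, and the monotone loss tends to $n_1$. ∎

**Proof of Theorem 2.** The effective flow preserves the form

$$h\in\operatorname{span}(v,\xi),\qquad W=W^\dagger+vy^\top+\xi y'^\top,\qquad y,y'\in\operatorname{span}(a_0,b,W^{\dagger\top}\xi).$$

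The Gram matrix of the last three vectors depends only on $V$. We thus have a finite-dimensional flow that depends only on $(V,\sigma)$, and $\bar{\mathcal F}=\tilde V^2|y|^2/(2\pi)$.

Let $V>0$. For $\sigma=0$, Lemma 1 gives convergence to a zero of $\mathcal E=\bar{\mathcal L}-n_1(1-\eta_V^2)$. Near this zero, $\mathcal E\le C|\nabla\mathcal E|^2$, because

$$\|\nabla_W\mathcal E\|_F=|h||\Delta|,\qquad 2n_1(h-\eta_Vv)=\nabla_h\mathcal E-W\Delta.$$

In that neighbourhood, $\sqrt{\mathcal E}$ therefore decreases at a rate at least a constant times the speed. A trajectory that comes close enough stays in the neighbourhood, has finite length, and converges to a zero of $\mathcal E$. By continuous dependence, this applies to all small $\sigma$. Every zero has $h=\eta_Vv$ and $y=b/\eta_V-a_0$, which gives (2).

For $V=0$, the vectors $a_0$, $b$ and $W^{\dagger\top}\xi$ are orthogonal and $\eta_V=0$. The flow then preserves $y=0$, $h\parallel\xi$ and $y'\perp a_0$. The pair $(h\cdot\xi,W^\top\xi)$ obeys (3), so Lemma 1 gives the last assertion. ∎

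**Proof of Corollary 1.** By (7) and the stability estimate, $\pi$ times the error of a head $h'$ is

$$\tfrac12|\bar W^\top h'-W^{\dagger\top}v^\dagger|^2+n_1|h'-v^\dagger|^2+O(\nu)(1+|h'|^2).$$

The minimiser is therefore bounded for small $\nu$. Since $\bar W=W^\dagger+v(z-a_0)^\top$, the main term is minimised by matching the component of $v^\dagger$ orthogonal to $v$. Optimising the remaining component gives

$$\tilde V^2\Big[\frac\pi6-\frac{(z\cdot a_0/2+n_1)^2}{|z|^2/2+n_1}\Big].$$

Substitute $z=b/\eta_V$ and divide by $\pi$. ∎

## Appendix C. Long-Time Dynamics

We prove Theorem 3. Denote (4) by $\mathcal L_\kappa$. On bounded sets, both (4) and (5) are smooth in $(a,z,\eta,\kappa)$ up to $\kappa=0$, because $N(\kappa y)/\kappa$ and $S(\kappa y)/\kappa$ are smooth. For $a\cdot b>0$,

$$\mathcal L_0=\mathcal E+n_1-J(a),\qquad\mathcal E=|\eta\hat z-\hat b|^2+N(|\hat a|^2)(\eta-\eta(a))^2.$$

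For fixed $a$, the function $\mathcal E$ has a unique zero, which is a nondegenerate minimum. At that zero and $\kappa=0$, formula (5) gives $\mathcal F=\Phi(a)$. In particular, $\Phi(a_0)=\tilde V^2f_V$.

**The slow flow.** Write $\hat a=s(\cos\theta,\sin\theta)$. Along $\frac12\nabla J$, the angle $\theta$ is nonincreasing and stays in $[0,\arccos V]$.

Let $\Lambda(y)=yN'(y)/N(y)$. If $N(y)=\sum_j d_jy^j$, then $y\Lambda'(y)$ is the variance of $j$ under the weights $d_jy^j/N(y)$. Hence $\Lambda'>0$ on $(0,1)$. Since

$$s\,\partial_s\log J=2\big[\Lambda(s\cos\theta/\sqrt2)-\Lambda(s^2)\big],$$

the radial velocity has the sign of $\cos\theta/\sqrt2-s$. Thus $V/\sqrt2\le s\le1/\sqrt2$ for all time.

The only critical point in this compact sector is $b$, so $\bar a\to b$. At $b$ the angular and radial second derivatives of $J$ are negative, and the mixed derivative vanishes. It is therefore a nondegenerate maximum.

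**Tracking.** Take a small compact neighbourhood of the slow trajectory, and consider the tube above it on which $\mathcal E$ is at most a small constant. In this tube $|\nabla_{\eta,z}\mathcal E|^2\ge c\mathcal E$ and $\dot a=O(\kappa)$. Consequently,

$$\dot{\mathcal E}\le-c\mathcal E+C\kappa,\qquad M\dot a=\tfrac12\nabla J(a)+O(\sqrt{\mathcal E}+\kappa).$$

At $\kappa=0$ and $a=a_0$, the flow is (3). By Lemma 1 and continuous dependence, the student enters the tube in bounded time, with $a=a_0+o(1)$.

The first inequality keeps $\mathcal E$ small and gives $\mathcal E\le Ce^{-ct}+C\kappa$. Grönwall's inequality applied to the second gives $a(M\tau)\to\bar a(\tau)$, uniformly on bounded intervals of $\tau$. This proves parts 1 and 2.

**Convergence.** For every $M$, the nonnegative function $\mathcal L_\kappa$ vanishes at $p=(a,z,\eta)=(b,b,1)$. The Hessian of $\mathcal L_0$ at $p$ is positive definite. Hence, on a fixed ball about $p$, the functions $\mathcal L_\kappa$ are uniformly strongly convex for large $M$, with minimiser $p$.

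By tracking for a large fixed $\tau$, the student comes as close to $p$ as we wish. Its decreasing loss then confines it to the ball, and it converges to $p$. Evaluating (5) there proves part 3. The whole trajectory lies in a compact set independent of $M$, so forgetting is uniformly bounded. ∎

## Appendix D. The Maximum

### D.1 Exact equations and invariant regions

In the order parameters, (1) becomes

$$\dot\eta=S(u)+(M-1)S(\omega)-\eta[S(\rho)+(M-1)S(\delta)],$$

$$\dot a=\sqrt{1-\rho}\,(G_a-\Gamma\hat a),\qquad\dot z=\sqrt{1-\rho}\,(G_z-\Gamma\hat z),$$

where

$$\begin{aligned}G_a&=\kappa\eta\big[(S'(u)-S'(\omega))\hat b-\eta(S'(\rho)-S'(\delta))\hat a\big],\\ G_z&=\kappa\eta\big[(S'(u)+(M-1)S'(\omega))\hat b-\eta(S'(\rho)+(M-1)S'(\delta))\hat z\big],\\ \Gamma&=(1-\kappa)\hat a\cdot G_a+\kappa\hat z\cdot G_z.\end{aligned}$$

Using $1-\rho=1/(1+q)$ and $\dot q=2(1-\rho)\Gamma$, we obtain

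$$\frac d{dt}(e^{q/2}a)=e^{q/2}\sqrt{1-\rho}\,G_a,\qquad\dot{\hat z}=(1-\rho)[G_z-(2-\rho)\Gamma\hat z],\qquad\dot\rho=2(1-\rho)^3\Gamma.\tag{8}$$

Energy dissipation gives

$$\int_0^\infty\dot\eta^2dt\le\tfrac12\mathcal L(0)<1.\tag{9}$$

**Lemma 2.** *For $M\ge2$ and $t>0$, the quantities $\eta$, $a\cdot b$ and $z\cdot b$ are positive. Both square brackets in (4) are nonnegative, and*

$$\hat a\cdot b\ge V|\hat a|,\qquad\rho\le\tfrac12+(\hat a\cdot b)^2+\kappa r^2.$$

*Proof.* We always have $\rho\ge|\delta|$ and $\rho+(M-1)\delta=r^2\ge0$. While $a\cdot b$ and $z\cdot b$ are positive, we also have $u>|\omega|$ and $u+(M-1)\omega>0$. The function $N$ is odd, increasing and superadditive on $[0,1]$. This makes both brackets nonnegative, and shows that $\dot\eta>0$ when $\eta=0$.

Each of $\dot a$ and $\dot z$ is then a multiple of the vector itself plus a nonnegative multiple of $b$. Thus neither $a\cdot b$ nor $z\cdot b$ can reach zero, and the angle between $a$ and $b$ cannot increase.

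Finally, let $a_2$ be the second coordinate of $a$. By (8), $e^{q/2}|a_2|$ is nonincreasing, so $a_2^2\le e^{1-q}$. If $q\ge1$, this gives $\hat a_2^2\le\frac12$. If $q\le1$, then $\rho\le\frac12$. Either case gives the last inequality. ∎

### D.2 Leaving the initial point

**Lemma 3.** *Let $M\to\infty$ and $0<V\to0$, and fix $\gamma,R>0$. Along a subsequence there are times $t_0$ such that*

$$\mathcal L(t_0)\le n_1+\gamma,\qquad r(t_0)\ge R,\qquad\sup_{t\le t_0}r=O(1),\qquad a(t_0)=a_0+O(\kappa).$$

*Proof.* Let $b^\perp=(0,1)$. The initial states converge to $(a,z,\eta)=(b^\perp,b^\perp,0)$. In a small fixed ball about this point, and for large $M$, the equations and Lemma 2 give

$$\dot\eta\ge\hat z\cdot\hat b-\eta,\qquad\frac d{dt}(\hat z\cdot\hat b)\ge\frac\eta5,\qquad|\dot z|\le C\eta,\qquad|\dot a|\le C\kappa\eta.$$

Hence $\chi=\eta+10\,\hat z\cdot\hat b$ satisfies $\chi(0)>0$ and $\dot\chi\ge\eta+\hat z\cdot\hat b\ge\chi/10$. In particular, $\int_0^t\eta\le\chi(t)$. So $\chi$ reaches a small fixed value before the trajectory leaves the ball, and by then $a$ has moved by $O(\kappa)$.

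Along a subsequence, the states at that moment converge to a point with $a=b^\perp$, $\eta\ge0$, $z\cdot b\ge0$ and $\chi>0$. The limiting flow from this point is (3) with $V=0$. Lemma 1 and continuous dependence over a further bounded time complete the proof. ∎

### D.3 The drift of the collective mode

**Lemma 4.** *For each $\zeta\in(0,1)$ there are $\gamma>0$ and $r_0\ge2$ with the following property for all large $M$. Whenever $\mathcal L\le n_1+\gamma$ and $r_0\le r\le2M^{1/3}$, we have $\frac1{2r}\le\eta\le\frac1r$, and $Y=r^2-(1-\rho)\eta^2$ satisfies*

$$\dot Y=\frac{1-\rho}{r^2}\Big[\alpha_1N(\rho)-\alpha_2\sqrt2\,rN(u)-\alpha_3\frac{\kappa^2r^6}3\Big]+\alpha_4\dot\eta^2,\tag{10}$$

*where $|\alpha_i-1|\le\zeta$ for $i\le3$ and $|\alpha_4|\le1$.*

*Proof.* In this range,

$$0<u\le1/\sqrt2,\qquad\omega=O(\kappa r),\qquad\delta=\kappa r^2(1+O(r^{-2})),\qquad\kappa r^2\le4\kappa^{1/3}.$$

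Equation (4) and Lemma 2 give $|\eta\hat z-\hat b|^2\le\gamma+C\eta$. For large $r_0$, this first implies $\eta\le C/r$, and then

$$|\eta r-1/\sqrt2|^2\le\gamma+C/r_0.\tag{11}$$

By (8),

$$\frac{\dot Y}{2(1-\rho)}=\hat z\cdot G_z-\eta\dot\eta-B\Gamma,\qquad B=(2-\rho)r^2-(1-\rho)^2\eta^2\in(0,2r^2].$$

Put $H(y)=yN'(y)-N(y)$. Direct substitution gives

$$\Gamma=\kappa\eta\big[\dot\eta+H(u)+(M-1)H(\omega)-\eta H(\rho)-\eta(M-1)H(\delta)\big]$$

and

$$\begin{aligned}\hat z\cdot G_z-\eta\dot\eta={}&\eta^2N(\rho)-\eta N(u)+\eta^2(M-1)[N(\delta)-\kappa r^2N'(\delta)]-\kappa\eta^2r^2N'(\rho)\\&+\eta\big\{\kappa(\hat z\cdot\hat b)[N'(u)+(M-1)N'(\omega)]-(M-1)N(\omega)\big\}.\end{aligned}$$

Set $P_1=\eta^2N(\rho)$, $P_2=\eta N(u)$ and $P_3=\eta^2\kappa^2r^6/3$. Since $N(y)=y^3/6+O(y^5)$, the first three terms above equal

$$P_1-P_2-P_3\big(1+O(r^{-2}+\kappa^{1/3})\big).$$

The remaining contributions to $\dot Y/(2(1-\rho))$ are as follows.

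- The term in braces, with its factor $\eta$, is $O(\kappa u^2+\kappa^2r^2)$.
- The $H(u)$, $H(\omega)$ and $H(\delta)$ terms of $B\Gamma$ are $O(\kappa r^2(P_2+P_3))$.
- The $\dot\eta$ term of $B\Gamma$ has absolute value at most $2\kappa r|\dot\eta|\le\frac12\dot\eta^2+2\kappa^2r^2$.
- The two terms that are singular as $\rho\to1$ combine to give
$$-\kappa\eta^2\big\{r^2[(1-\rho)^2N'(\rho)+(2-\rho)N(\rho)]+(1-\rho)^2\eta^2H(\rho)\big\}=O(\kappa\rho^2),$$
uniformly for $\rho\in[0,1)$.

Now $P_1\ge c\rho^3/r^2$, $P_2\ge cu^3/r$ and $P_3\asymp\kappa^2r^4$. Therefore

$$\kappa\rho^2\le C\kappa^{1/3}P_1^{2/3}P_3^{1/3},\qquad\kappa u^2\le C\kappa^{1/3}P_2^{2/3}P_3^{1/3},\qquad\kappa^2r^2\le Cr^{-2}P_3.$$

Apart from $\frac12\dot\eta^2$, the total error is at most $C(r^{-2}+\kappa^{1/3})(P_1+P_2+P_3)$. Distributing it among the three main terms and using (11) gives (10). ∎

### D.4 Proof of Theorem 4

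Put $r_*=\lambda/\sqrt2$. Equation (6) reads

$$\sqrt2\,n_Vr_*+\kappa^2r_*^6/3=n_1.\tag{12}$$

Thus $r_*\to\infty$, $r_*\le M^{1/3}$ and $V=O(r_*^{-1/3})$. For $r\le2M^{1/3}$, expanding (5) gives

$$\pi\mathcal F=\tilde V^2(r^2+O(r))+O(1).$$

It therefore suffices to show that $\sup_tr/r_*\to1$.

Fix $\beta\in(0,\frac14)$ and choose $\zeta$ small in terms of $\beta$. Take $\gamma$ and $r_0$ from Lemma 4, and apply Lemma 3 with $R=2r_0$. We show that

$$(1-\beta)r_*\le\sup_tr\le(1+2\beta)r_*$$

for large $M$ along the resulting subsequence. This is enough, because the argument applies within every subsequence. The loss condition of Lemma 4 holds for all $t\ge t_0$, and $|Y-r^2|\le1$ wherever that lemma applies.

**Upper bound.** Suppose $t\ge t_0$ and $(1+\beta)r_*\le r\le(1+2\beta)r_*$. We claim that the bracket in (10) is nonpositive for large $M$. There are three cases.

1. If $(\hat a\cdot b)^2\ge\zeta$, then $u$ is bounded below. Hence $rN(u)\to\infty$, while $N(\rho)$ is bounded.

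2. If $\rho\le\kappa^{3/4}r^2$, then $N(\rho)\le\rho^3\le\kappa^{1/4}\kappa^2r^6$, so the last term of the bracket dominates the first.

3. Otherwise, Lemma 2 gives $\rho\le\frac12+2\zeta$. Also $|\hat a|^2\ge(1-\kappa^{1/4})\rho$, so the same lemma gives $u\ge(1-o(1))\frac V2\sqrt{2\rho}$. Put $\mu=\min(1,2\rho)^{3/2}$. Since $N(y)/y^3$ is increasing and $V\to0$,
$$N(\rho)\le(1+C\zeta)\mu n_1,\qquad N(u)\ge(1-o(1))\mu n_V.$$
By (12),
$$\sqrt2\,rN(u)+\kappa^2r^6/3\ge(1-o(1))(1+\beta)\mu n_1.$$
The claim follows from the choice of $\zeta$.

Thus $\dot Y\le\dot\eta^2$ in this band. By (9), $Y$ gains less than $1$ during any stay in it. Crossing the band would require a gain of at least $2\beta r_*^2-2$, which is impossible for large $M$. Since $r=O(1)$ up to time $t_0$, the upper bound follows.

**Lower bound.** Put $d=\kappa^{1/18}r_*^{-1/3}$. Because $r_*\le\kappa^{-1/3}$,

$$\kappa r_*^{7/3}\le\kappa^{1/9}r_*^{-1/3}=o(d).$$

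Let $I$ be the maximal interval starting at $t_0$ on which

$$r_0<r<(1-\beta)r_*,\qquad|a-a_0|<d.$$

On $I$ we have $q=|a|^2+O(\kappa r_*^2)$, $\rho=\frac12+o(1)$ and $u=V/2+O(d)$. It follows that $u=O(r_*^{-1/3})$ and $N(u)=n_V+o(1/r_*)$. By (12), the bracket in (10) is at least

$$(1-\zeta)n_1-(1+\zeta)(1-\beta)n_1-o(1)\ge\beta n_1/2.$$

Therefore $\dot Y\ge c/r^2-\dot\eta^2$ on $I$. By (9), $r^2\ge4r_0^2-3>r_0^2$, so $I$ cannot end at $r=r_0$. Integrating the same inequality gives $\int_Ir^{-2}dt\le Cr_*^2$. Since $r\le r_*$ and $\eta\le1/r$,

$$|I|\le Cr_*^4,\qquad\int_I\eta\,dt\le Cr_*^3,\qquad\int_I\eta^2dt\le Cr_*^2.$$

On $I$ we also have $|G_a|\le C\kappa(\eta u^2+\eta^2)$. By (8), the vector $e^{q/2}a$ therefore changes by at most $C\kappa r_*^{7/3}=o(d)$. At time $t_0$ it equals $e^{1/2}a_0+O(\kappa)$. Since $q=|a|^2+o(d)$, and the map $a\mapsto e^{|a|^2/2}a$ has a Lipschitz inverse, we obtain $|a-a_0|=o(d)$ throughout $I$.

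The interval is finite and cannot end at $|a-a_0|=d$ either. It must end at $r=(1-\beta)r_*$, which proves the lower bound and the theorem. ∎
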